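# On the Intrinsic Geometric Robustness of Latent-Based Watermarking

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent-based watermarks hide a key in the seed of a diffusion model and read it back by DDIM inversion. The detector lacks the prompt, runs without guidance, and may receive a rotated, warped or cropped image. Existing bounds on the resulting error depend on Lipschitz constants or assume Gaussian data, and the paradigm has been called intrinsically fragile.

We prove that, with exact denoisers in continuous time, DDIM inversion commutes with every linear attack up to an information term, for every bounded data distribution. Inverting the attacked image returns the attacked seed with mean squared error at most $A\kappa+Bd$. Here $\kappa$ is the information that the detector lacks, and $d$ vanishes for attacks that preserve white noise. The factor $A$ is doubly logarithmic in the noise range. The factor $B$ is logarithmic, which we show to be optimal. We extend the bound to single images and to classifier-free guidance. This gives a watermark with no distribution shift that survives adversarially chosen crops and warps, and it explains why forgery transfers between models.

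## 1 Introduction

### 1.1 Background

A deterministic diffusion sampler [5, 6] turns a Gaussian seed into an image. Tree-Ring [2], Gaussian Shading [3] and pseudorandom-code watermarks [4] place a secret structure in that seed. To detect it, they run the sampler backwards. All of them rely on the premise that the recovered seed resembles the original.

This premise is far from obvious, because the detector solves a different differential equation from the generator. It uses the empty prompt and a different guidance scale. After a crop, it does not even work in the same dimension.

### 1.2 Motivation

Yeh, Yu, Tsai and Lu [1] ask whether the weakness of these watermarks under rotation, scaling and translation (RST) is intrinsic. They observe that inversion is expansive and is not invariant under RST. They bound the detection error by a product of Lipschitz constants times a residual $r$, which they leave as an empirical parameter. They conclude that robustness must be bought by shifting the seed distribution.

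Other observations point the opposite way. Inversion with the empty prompt works [2]. Rotating an image approximately rotates its recovered seed [7]. An attacker can even read the seed with an unrelated model [8].

We show that one inequality accounts for all three observations. Inversion is approximately *equivariant*: an attack on the image acts in the same way on the seed. The defect is controlled by relative entropy. No log-concavity, smoothness or mixing condition is needed.

Our contributions are fourfold:

1. We bound the equivariance defect for every linear attack and every pair of generator and detector models (Theorem 3.2). The logarithmic factor in the bound is necessary (Proposition 3.3).
2. We prove a version for single images (Theorem 3.5). Outside a set of small probability, two models that give an image similar likelihoods give it similar seeds.
3. We bound the part of $r$ caused by prompts and guidance (Theorem 3.6). We then prove a detection guarantee against an adversary who knows the key and chooses from a finite family of attacks (Theorem 3.7).
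4. We prove that forgery transfers across models (Corollary 3.8), and that inversion asymptotically commutes with cropping for every bounded stationary image distribution (Corollary 4.1).

## 2 Related Work

The closest watermarking result is the rotation synchrony bound of Qian et al. [7]. It follows from Grönwall's inequality, assumes a small equivariance defect of the vector field, and is exponential in the integrated Lipschitz constant. Cao et al. [10] use a similar argument for proxy models. Kumar et al. [9] compute the propagation of edits exactly for Gaussian data. Cross-model forgery was demonstrated by Müller et al. [8]. Searching over geometric attacks at detection time is classical [11].

In probability theory, the DDIM flow is the heat-flow map of Kim and Milman [12]. When the detector's model is a point mass and there is no attack, Theorem 3.2 is Talagrand's inequality [13] up to a constant, with the coupling of Otto and Villani [14]. Entropy bounds comparing the transport maps of two measures are known for optimal and triangular maps [15, 16]. Their proofs use Jacobians with positive eigenvalues. The heat-flow map is in general neither triangular nor optimal [17], so those proofs do not apply. Chewi, Pooladian and Zhang [18] prove stability in the *generating* direction, in relative Fisher information and under convexity-type assumptions.

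Three ingredients below are known. Monotonicity of the denoiser, and the resulting contraction of the rescaled inverse flow, appear in [19, 1]. Verdú [20] expresses relative entropy as an integral of mismatched estimation error. The guidance energy in the proof of Theorem 3.6 is the Feynman–Kac weight of Skreta et al. [21].

## 3 Geometric Robustness in Latent-Based Watermarking

Secs. 3.1 and 3.2 set up the model, and Sec. 3.3 states the main inequality. Sec. 3.4 turns it into a detection guarantee, and Sec. 3.5 applies it to forgery. Proofs are in Secs. B and C of the Appendix.

### 3.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|T\|$ for the operator norm and $\|T\|_F$ for the Frobenius norm. The symbol $G$ denotes an independent standard Gaussian vector, and $h$ denotes differential entropy. Logarithms are natural.

A *model* is a compactly supported probability measure $\mu$. It has *radius* $R$ if its support lies in some ball of radius $R$. For $X\sim\mu$, let $\mu_t$ denote the law of $X+\sqrt t\,G$, and also its density. The MMSE denoiser is
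$$D^\mu_t(x)=\mathbb E[X\mid X+\sqrt t\,G=x].$$

As in [1], sampling stops at a positive noise level $t_0=\sigma_0^2$, so images have law $\mu_{t_0}$. Throughout,
$$\Lambda=\log(20+10R/\sigma_0),\qquad A=2\log(12\Lambda),\qquad B=4\Lambda .$$
For example, $A<11$ whenever $R/\sigma_0\le10^7$.

### 3.2 Formulation of the Reverse and Inverse Processes

Continuous-time DDIM is the equation
$$\frac{dx_t}{dt}=\frac{x_t-D^\mu_t(x_t)}{2t}=-\frac12\nabla\log\mu_t(x_t),\qquad t\ge t_0. \tag{1}$$
The variance-preserving state used in [1] is $x_t/\sqrt{1+t}$. The *inverse process* sends an image $x=x_{t_0}$ to its seed
$$f_\mu^{-1}(x)=\lim_{t\to\infty}x_t/\sqrt t .$$
The *reverse process* $f_\mu$ sends the seed to the image.

**Lemma 3.1.** *The map $f_\mu$ is a diffeomorphism of $\mathbb R^n$, and $f_\mu^{-1}$ is $1/\sigma_0$-Lipschitz. If the seed is standard Gaussian, then $x_t\sim\mu_t$ for all $t\ge t_0$.*

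An *attack* is a map $x\mapsto y=Tx+\delta$, where $T\in\mathbb R^{m\times n}$ has rank $m$. Examples include crops, pixel permutations, subsampling, interpolated warps and linear filters. The *discarded part* $x^\perp$ is the orthogonal projection of $x$ onto $\ker T$. The detector inverts $y$ with its own model $\nu$ on $\mathbb R^m$.

Let $p(y\mid x^\perp)$ be the conditional density of $y$ when $x\sim\mu_{t_0}$. Define
$$i(x)=\log\frac{p(y\mid x^\perp)}{\nu_{t_0}(y)},\qquad 
\kappa=\mathbb E\,i(x)=I(y;x^\perp)+\mathrm{KL}\big(\mathrm{law}(y)\,\|\,\nu_{t_0}\big).$$
The first term is the information that the discarded part carries about the rest. The second is the mismatch of the detector's model on attacked images.

If $T$ has singular values $s_1,\dots,s_m$, define also
$$d=d(T)=\mathrm{KL}\big(\mathcal N(0,TT^\top)\,\|\,\mathcal N(0,\mathrm{Id})\big)=\frac12\sum_j\big(s_j^2-1-2\log s_j\big).$$
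This vanishes when $TT^\top=\mathrm{Id}$, as it does for crops, permutations, subsampling and their compositions.

### 3.3 Equivariance of the Inverse Process

**Theorem 3.2.** *Let $\mu$ be any model, let $\nu$ be a model of radius $R$, and let $(T,\delta)$ be any attack. For a standard Gaussian seed $z$,*
$$\mathbb E\,\big|f_\nu^{-1}\big(Tf_\mu(z)+\delta\big)-Tz\big|^2\;\le\;A\kappa+Bd. \tag{2}$$

When $TT^\top=\mathrm{Id}$, the signal $Tz$ has mean squared norm $m$. The seed is then recovered with small relative error whenever the detector lacks much less than $1/A$ nats per coordinate. This allows the two models to be almost mutually singular.

The proof compares the two models' posteriors for a less noisy image, a fixed number of noise scales below the current one. A difference between the posterior means has two possible sources. The first is relative entropy lost across those scales, and these losses telescope. The second is spread of the detector's posterior in the direction of the error. That spread also makes the inverse flow contract the error, and the contraction cancels its contribution.

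**Proposition 3.3.**

*(a) If $\mu$ and $\nu$ are point masses and there is no attack, the left side of (2) equals $2\kappa$.*

*(b) For every integer $K\ge1$ there are models on $\mathbb R^{K+1}$ and an attack that rescales one coordinate, with $R/\sigma_0=3^{K+1}$ and $\kappa,d<9$, for which the left side of (2) is at least $2^{-20}K$.*

Thus $A$ cannot be smaller than $2$, and the order $\Lambda$ of $B$ cannot be improved.

**Finding 3.4.** The Lipschitz bound $1/\sigma_0$ does not multiply the error caused by a missing prompt, a different model, a crop or a pixel rearrangement. It enters only through $\log\log(R/\sigma_0)$.

### 3.4 Error on a Single Image and Resilience against Adversarial Attacks

An adversary chooses the attack after seeing the image, so an average bound is not enough. Define
$$\mathrm{err}(x)=\big|f_\nu^{-1}(Tx+\delta)-Tf_\mu^{-1}(x)\big|,\qquad J=\log\mathbb E\,e^{i(x)},$$
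where $x\sim\mu_{t_0}$. The quantity $J$ is the order-two Rényi analogue of $\kappa$.

**Theorem 3.5.** *Let $\mu$ and $\nu$ have radius $R$, and let $\|T\|\le1$. For $x\sim\mu_{t_0}$,*
$$\mathbb E\exp\Big(\frac{\mathrm{err}(x)^2}{4A}-\frac{i(x)}2\Big)\le\exp\Big(\frac{Bd}{2A}\Big), \tag{3}$$
$$\mathbb E\exp\Big(\frac{\mathrm{err}(x)^2}{6A}\Big)\le\exp\Big(\frac{AJ+Bd}{3A}\Big). \tag{4}$$
*In particular, with probability at least $1-e^{-\xi}$,*
$$\mathrm{err}(x)^2\le 2A\,i(x)+2Bd+4A\xi .$$

Without an attack, (3) takes the symmetric form
$$\int\exp\Big(\frac{|f_\mu^{-1}(x)-f_\nu^{-1}(x)|^2}{4A}\Big)\sqrt{\mu_{t_0}(x)\,\nu_{t_0}(x)}\;dx\le1 .$$

We next include prompts and guidance. Let $\nu$ be the unconditional model, and let $\mu$ be the model for a prompt of prior probability $p$. We use only the inequality $\nu\ge p\mu$. Guidance of scale $w\ge1$ replaces the denoiser in (1) by $wD^\mu+(1-w)D^\nu$.

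**Theorem 3.6.** *Let $\nu\ge p\mu$ have radius $R$. Let $x$ be generated from a standard Gaussian seed $z$ with guidance scale $w$. Then the density of $x$ is at most $p^{-w}\nu_{t_0}$. With probability at least $1-e^{-\xi}$, we have $|f_\nu^{-1}(x)-z|\le r_{\rm g}$, where*
$$r_{\rm g}=\begin{cases}\sqrt{2A\log(1/p)+4A\xi},&w=1,\\[4pt]1+\sqrt{w(\Lambda+\log w)\big(\log(1/p)+\xi/(w-1)\big)},&w>1.\end{cases}$$

Now fix a finite family $\mathcal S$ of attacks, each with $\|T\|\le1$ and output dimension $m$. For $a=(T,\delta)\in\mathcal S$, let $\nu^a$ be the law of $TX+\delta$ with $X\sim\nu$. Let $\nu^{\mathcal S}$ be the average of the $\nu^a$. This is the ideal prompt-free model trained with $\mathcal S$ as data augmentation.

Let $J_*$ be the largest value of $J$ over $a\in\mathcal S$, computed with source $\nu$ and detector $\nu^a$. Let $d_*$ be the largest value of $d(T)$.

The watermark key is the Gaussian seed $z$ itself, so the image distribution, averaged over the key, is unchanged. Given $y$ and a level $\alpha\in(0,1)$, the detector performs one inversion $\hat z=f^{-1}_{\nu^{\mathcal S}}(y)$. It accepts if $\hat z\neq0$ and
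$$\max_{(T,\delta)\in\mathcal S}\frac{\langle Tz,\hat z\rangle}{|\hat z|}\ge\sqrt{2\log(|\mathcal S|/\alpha)} .$$

**Theorem 3.7.** *In the setting of Theorem 3.6, suppose that $\nu^{\mathcal S}$ also has radius $R$. Put*
$$r=r_{\rm g}+\sqrt{2AJ_*+2Bd_*+A\big(8\log|\mathcal S|+6w\log(1/p)+6\xi\big)} .$$

*(a) Every image independent of the key is accepted with probability at most $\alpha$.*

*(b) With probability at least $1-2e^{-\xi}$, simultaneously for all attacks in $\mathcal S$,*
$$\big|f^{-1}_{\nu^{\mathcal S}}(Tx+\delta)-Tz\big|\le r .$$

*(c) Suppose that every attack in $\mathcal S$ satisfies*
$$\|T\|_F^2\ge2r^2+8\log|\mathcal S|+4\log(1/\alpha)+4\xi .$$
*Then, with probability at least $1-3e^{-\xi}$, the detector accepts $Tx+\delta$ for every attack in $\mathcal S$.*

Parts (b) and (c) hold for all attacks at once, so the adversary may know the image, the key and the models. Part (b) applies to any scheme whose seed is marginally standard Gaussian.

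***Design Guideline.*** A detector should compare the recovered seed with transformed copies of the key. The detectors tested in [1] do not search over transformations, so their failures under rotation and cropping are consistent with (2). The inversion model should be trained for likelihood on attacked images, because this lowers $\kappa$. Neither step shifts the seed distribution.

### 3.5 Effects of Model Mismatch on Forgery

The same stability helps an attacker. Suppose the attacker inverts a watermarked image with a proxy model $\nu'$, and then generates a new image from the result with a model $\mu'$.

**Corollary 3.8.** *Let $\mu,\nu,\mu',\nu'$ have radius $R$, and put*
$$\kappa_1=\mathrm{KL}(\mu_{t_0}\|\nu'_{t_0}),\qquad \kappa_2=\log\int(\mu'_{t_0})^2/\nu_{t_0}.$$
*For a standard Gaussian seed $z$, the forged image $x'=f_{\mu'}(f_{\nu'}^{-1}(f_\mu(z)))$ satisfies*
$$\mathbb E\,|f_\nu^{-1}(x')-z|^2\le A(14\kappa_1+4\kappa_2).$$

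**Remark 3.9.** Consider any detector that accepts all recovered seeds within distance $\eta\sqrt n$ of $z$. By Markov's inequality, the forgery fails with probability at most $A(14\kappa_1+4\kappa_2)/(\eta^2n)$. Keeping the model secret therefore gives little protection once an accurate proxy exists.

## 4 Case Studies

We evaluate the bounds analytically. No experiments are reported.

### 4.1 Individual Sources of Error

Table 1 follows from Theorem 3.2 by conditioning on the prompt or attack and averaging. Random attacks in the table are independent of the image. The last row uses $\kappa\le d\le2\varepsilon^2n$, where the first inequality is data processing.

**Table 1.** Mean squared error of the recovered seed. Here $H$ is Shannon entropy.

| Situation | Detector's model | Bound |
|---|---|---|
| Prompt $c$ withheld | Mixture over prompts | $A\,I(c;x)\le A\,H(c)$ |
| Different model | Any $\nu$ | $A\,\mathrm{KL}(\mu_{t_0}\Vert\nu_{t_0})$ |
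| Random pixel permutation $T$ | Law of $TX$ | $A\,H(T)$ |
| Bounded additive noise $\delta$ | Law of $X+\delta$ | $A\,[h(x+\delta)-h(x)]$ |
| Fixed crop or subsampling | Marginal of $\mu$ | $A\,I(y;x^\perp)$ |
| Square $T$, singular values in $[1-\varepsilon,1]$, $\varepsilon\le1/4$ | Law of $TX$ | $2(A+B)\varepsilon^2n$ |

### 4.2 Effects of Cropping

An exact denoiser can use every pixel to denoise every other pixel. Even so, inversion is asymptotically local.

**Corollary 4.1.** *Consider any stationary $[-1,1]$-valued random field on $\mathbb Z^2$, and let $\mu^Q$ be its marginal on a rectangle $Q$. Fix $\sigma_0$. Generate an $N\times N$ image $x$ of this field from a standard Gaussian seed $z$. Then*
$$\lim_{N\to\infty}\ \max_{Q\subseteq[N]^2}\ \frac1{N^2}\,\mathbb E\,\big|f^{-1}_{\mu^Q}(x|_Q)-z|_Q\big|^2=0 .$$

### 4.3 Combined Attacks

Let the unconditional model be any nearest-neighbour Markov random field on an $N\times N$ grid, with $N$ even and $q$ grey levels in $[-1,1]$. The adversary crops any window of side $N/2$. It then cyclically shifts each row, each column, and again each row, by arbitrary integer amounts. This family contains cyclic translations, three-shear rotations with wrap-around [22], and arbitrary row and column jitter.

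Here $d_*=0$, $\|T\|_F^2=N^2/4$ and $\log|\mathcal S|=O(N\log N)$. The kept and discarded pixels are conditionally independent given the clean values $Z$ on the window's boundary. By data processing for the $\chi^2$ divergence, $\mathbb E e^{i}$ is at most its value for the pair $(Z,Z)$. That value is the size of the support of $Z$, so $J_*\le2N\log q$.

Fix $q$, $w$ and $\sigma_0$. Take $\xi=N$ and any prompt with $p\ge e^{-N}$. Then $r^2=O(N\log N\log\log N)$. For large $N$, Theorem 3.7 gives false positive rate at most $e^{-N^2/20}$. With probability at least $1-3e^{-N}$, no attack in the family removes the watermark.

## 5 Conclusion and Limitations

For every bounded data distribution, the error of DDIM inversion under a linear attack is controlled by the information that the detector lacks and by the attack's distortion of white noise. When these are small relative to the number of retained coordinates, geometric robustness requires no shift of the seed distribution. The same mechanism makes seeds readable by proxy models.

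The results concern exact denoisers and the continuous-time flow started from pure noise. Attacks act on the space in which diffusion runs. A further perturbation $\Delta$, for example from an autoencoder, is covered only by the additional error $|\Delta|/\sigma_0$ from Lemma 3.1. Direct search over $\mathcal S$ is efficient only for small families, such as discretized RST. Finally, we have not determined whether the factor $A=O(\log\Lambda)$ in (2) can be replaced by an absolute constant.

# Appendix

## A Background

Besides the chain rule and data processing, we use four standard facts.

**Tweedie's formula.** If $S'=S+\sqrt v\,G$ has density $\rho$, then $\nabla\log\rho(x)=(\mathbb E[S\mid S'=x]-x)/v$.

**Donsker–Varadhan inequality.** $\mathbb E_P\,g\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q\,e^g$.

**Hoeffding's lemma.** If $X$ lies in a ball of radius $R$, then $\log\mathbb E\,e^{\langle\theta,X-\mathbb EX\rangle}\le R^2|\theta|^2/2$.

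**Lower tail of a weighted $\chi^2$** [23, Lemma 1]. For $c_j\ge0$,
$$\Pr\Big(\sum_jc_j(G_j^2-1)\le-2\sqrt{\xi\textstyle\sum_jc_j^2}\Big)\le e^{-\xi}.$$

## B The Entropy Bound along the Inverse Process (Prerequisite of Sec. C)

### B.1 The Rescaled Flow

Put $\lambda=t^{-1/2}$ and $u_\lambda=\lambda x_t$. Equation (1) becomes
$$\frac{du}{d\lambda}=\mathsf D^\mu_\lambda(u):=\frac{\int X\,e^{\lambda\langle u,X\rangle-\lambda^2|X|^2/2}\,d\mu(X)}{\int e^{\lambda\langle u,X\rangle-\lambda^2|X|^2/2}\,d\mu(X)},\qquad 0\le\lambda\le1/\sigma_0. \tag{5}$$
The seed is $u_0$.

**Proof of Lemma 3.1.** The field in (5) is smooth and bounded. Its Jacobian is $\lambda$ times the posterior covariance, so it is bounded and positive semidefinite. The flow therefore consists of diffeomorphisms. The distance between two solutions is nondecreasing in $\lambda$, which gives the Lipschitz bound.

For a test function $g$,
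$$\frac d{d\lambda}\mathbb E\,g(\lambda X+G)=\mathbb E\,\langle\nabla g,\mathsf D^\mu_\lambda\rangle(\lambda X+G).$$
So the law of $\lambda X+G$ solves the continuity equation of (5). By uniqueness for Lipschitz fields, it is the law of $u_\lambda$. ∎

### B.2 The Main Estimate

We allow the source to have its own noise level $\varepsilon$. This freedom is needed for Theorem 3.5.

Let $\pi$ be a model on $\mathbb R^n$, let $\varepsilon>0$, and put $\rho_t=\pi_{t-t_0+\varepsilon}$. Let $x_t$ solve $\dot x_t=-\frac12\nabla\log\rho_t(x_t)$ with $x_{t_0}\sim\rho_{t_0}$. By Lemma 3.1, $x_t\sim\rho_t$ and the limit $z=\lim x_t/\sqrt t$ exists.

Put $y_t=Tx_t+\delta$. Let $\hat y_t$ solve (1) for the model $\nu$, starting from $\hat y_{t_0}=y_{t_0}$. Define
$$\Delta_t=\hat y_t-y_t,\qquad F(\tau)=\mathbb E|\Delta_t|^2/t\quad\text{for }t=t_0e^\tau .$$
Define $\kappa$ as in Sec. 3.2, with $\rho_{t_0}$ in place of $\mu_{t_0}$.

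**Proposition B.1.** *For every $\Theta>0$,*
$$F(\Theta)\le\sqrt e\,\big[\kappa\log(4+4\Theta)+d\,(\Theta+\log4)\big]. \tag{6}$$
*If $\nu$ has radius $R$, then $\mathbb E|f_\nu^{-1}(y_{t_0})-Tz|^2\le A\kappa+Bd$.*

**Proof.** On bounded time intervals, $|\dot\Delta_t|\le C(1+|x_{t_0}|)$. Hence $F$ may be differentiated under the expectation, and $F(\tau)=O(\tau^2)$ as $\tau\to0$.

*Step 1: two posteriors.* Let $S_t=S_{t_0}+W_{t-t_0}$, where $S_{t_0}\sim\rho_{t_0}$ and $W$ is an independent Brownian motion. Put $Y_t=TS_t+\delta$. Fix $t_0\le s<t$, and let $\varphi_v$ be the density of $\mathcal N(0,v\,\mathrm{Id})$. Define
$$P_x=\mathrm{law}(Y_s\mid S_t=x),\qquad Q_y(dy')=\frac{\nu_s(y')\,\varphi_{t-s}(y-y')}{\nu_t(y)}\,dy',$$
$$k(t)=-h(Y_t\mid S_t^\perp)-\mathbb E\log\nu_t(Y_t).$$
The quantity $k(t)$ is a conditional relative entropy, so $k(t)\ge0$. Also $k(t_0)=\kappa$. All entropies here are finite, since the variables have finite second moments and nondegenerate independent Gaussian components.

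We claim that
$$0\le\mathbb E\,\mathrm{KL}(P_{x_t}\|Q_{y_t})\le k(s)-k(t)+d. \tag{7}$$
Since $x_t$ and $S_t$ have the same law, the middle term equals
$$-h(Y_s\mid Y_t,S_t^\perp)-\mathbb E\log\nu_s(Y_s)-\mathbb E\log\varphi_{t-s}(Y_t-Y_s)+\mathbb E\log\nu_t(Y_t).$$
The processes $TW$ and $W^\perp$ are independent. Hence $Y_t-Y_s$ is independent of $(Y_s,S_t^\perp)$, and the chain rule gives
$$h(Y_s\mid Y_t,S_t^\perp)=h(Y_s\mid S_t^\perp)+h(Y_t-Y_s)-h(Y_t\mid S_t^\perp).$$
Data processing gives $h(Y_s\mid S_t^\perp)\ge h(Y_s\mid S_s^\perp)$. Finally,
$$-h(Y_t-Y_s)-\mathbb E\log\varphi_{t-s}(Y_t-Y_s)=d.$$
Together these prove (7).

*Step 2: the derivative of the error.* Drop the subscript $t$ and write $D=D^\nu_t$. Let $m_P$ and $m_Q$ be the means of $P_x$ and $Q_y$. By Tweedie's formula,
$$\dot y=\frac{y-m_P}{2(t-s)},\qquad \frac{y-D(y)}t=\frac{y-m_Q}{t-s}.$$
The velocity of $\hat y$ is $(\hat y-D(\hat y))/(2t)$. Therefore
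$$\frac d{d\tau}\frac{|\Delta|^2}t=\frac{\langle\Delta,m_P-m_Q\rangle}{t-s}-\frac{\langle\Delta,D(\hat y)-D(y)\rangle}t. \tag{8}$$

*Step 3: cancellation.* Condition on the trajectory. Let $X'$ have the posterior law of $X\sim\nu$ given $X+\sqrt t\,G=y$, and put
$$\psi(\theta)=\log\mathbb E\,e^{\langle\theta,X'-D(y)\rangle}.$$
The posterior at $\hat y$ is the tilt of this law by $e^{\langle\Delta,X'\rangle/t}$. So $D(\hat y)-D(y)=\nabla\psi(\Delta/t)$. Since $\psi$ is convex and $\psi(0)=0$,
$$\frac{\langle\Delta,D(\hat y)-D(y)\rangle}t\ge\psi(\Delta/t)\ge0. \tag{9}$$

By the Brownian bridge formula, $Q_y$ is the law of
$$\frac{t-s}tX'+\frac st\,y+\sqrt{\frac{s(t-s)}t}\;G .$$
For $a>0$, apply the Donsker–Varadhan inequality to $y'\mapsto a\langle\Delta,y'-m_Q\rangle/(t-s)$. This gives
$$\frac{\langle\Delta,m_P-m_Q\rangle}{t-s}\le\frac{\mathrm{KL}(P_x\|Q_y)+\psi(a\Delta/t)}a+\frac{a\,s}{2(t-s)}\frac{|\Delta|^2}t. \tag{10}$$
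Take $a=1$. The terms $\psi(\Delta/t)$ from (9) and (10) cancel in (8). Taking expectations and using (7),
$$F'(\tau)\le k(s)-k(t)+d+\frac s{2(t-s)}F(\tau). \tag{11}$$

*Step 4: telescoping.* Regard $k$ as a function of $\tau$. Put $\omega=\log(1+\Theta)\le\Theta$, and choose $s=t_0e^{(\tau-\omega)_+}$. Then (11) reads $F'\le g+bF$, where
$$g(\tau)=k((\tau-\omega)_+)-k(\tau)+d\ge0,\qquad b(\tau)=\frac1{2(e^{\min(\tau,\omega)}-1)} .$$
Let $M(\tau)=\exp\int_\tau^\Theta b$. Direct integration gives
$$M(\tau)\le\sqrt e\ \ \text{on }[\omega,\Theta],\qquad M(\tau)\le\sqrt e\,(1-e^{-\tau})^{-1/2}\ \ \text{on }(0,\omega].$$
In particular $M(\tau)F(\tau)\to0$ as $\tau\to0$. Since $(MF)'\le Mg$, we obtain $F(\Theta)\le\int_0^\Theta Mg$.

The entropy terms telescope:
$$\int_0^\Theta g=\omega\kappa-\int_{\Theta-\omega}^\Theta k+\Theta d\le\omega\kappa+\Theta d .$$
Also $g\le\kappa+d$ on $(0,\omega]$, and $\int_0^\infty\big((1-e^{-\tau})^{-1/2}-1\big)d\tau=\log4$. Hence
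$$F(\Theta)\le\sqrt e\,\big[\omega\kappa+\Theta d+(\kappa+d)\log4\big],$$
which is (6).

*Step 5: large noise.* Put $L=2+R/\sigma_0$ and $\Theta=2\log(4L)$. For $\tau\ge\Theta$, take $s=t_0$ and discard the last term of (8), using (9). Hoeffding's lemma, (10) and (7) give, for every $a>0$,
$$F'\le\frac{\kappa+d}a+\frac a2\Big(\frac{R^2}t+\frac{t_0}{t-t_0}\Big)F\le\frac{\kappa+d}a+\frac a2L^2e^{-\tau}F .$$
Optimizing over $a$ yields $F'\le Le^{-\tau/2}\sqrt{2(\kappa+d)F}$. Integrating,
$$\sqrt{F(\tau)}\le\sqrt{F(\Theta)}+\sqrt{(\kappa+d)/8}\qquad(\tau\ge\Theta).$$
Now use $(\alpha_1+\alpha_2)^2\le\frac65\alpha_1^2+6\alpha_2^2$, the bound $\frac65\sqrt e<2$, and (6):
$$F(\tau)\le\Big(2\log(4+4\Theta)+\tfrac34\Big)\kappa+\Big(4\log(8L)+\tfrac34\Big)d .$$
Recall that $\Lambda=\log(10L)$. The first coefficient is at most $2\log(6+6\Theta)\le2\log(12\Lambda)=A$. The second is at most $4\Lambda=B$.

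Finally, $\Delta_t/\sqrt t\to f_\nu^{-1}(y_{t_0})-Tz$, so Fatou's lemma completes the proof. ∎

## C Proofs of Theorems and Corollaries

### C.1 Proof of Theorem 3.2

Apply Proposition B.1 with $\pi=\mu$ and $\varepsilon=t_0$. ∎

### C.2 Proof of Proposition 3.3

(a) For a point mass at $v$, the inverse process is $x\mapsto(x-v)/\sigma_0$. For point masses at $v$ and $v'$, the squared error is $|v-v'|^2/t_0=2\kappa$.

(b) Take $\sigma_0=1$ and $\beta=2^{12}$. Let $e_0,\dots,e_K$ be the standard basis, and let $a_1,\dots,a_K$ be independent uniform signs. Let $\mu$ be the law of
$$X=\sum_{j=1}^K3^ja_j(\beta e_0+e_j).$$
Let $T$ divide coordinate $0$ by $\beta$, let $\delta=0$, and let $\nu$ be the law of $TX$. Then $\nu$ has radius $3^{K+1}$.

Put $x=X+G$. The density of $Tx$ is at most $\beta\nu_1$, so $\kappa\le\log\beta<9$. Also $d<\log\beta$.

Let $z=f_\mu^{-1}(x)$ and $\hat z=f_\nu^{-1}(Tx)$. Let $b_j(\lambda)$ and $\hat b_j(\lambda)$ be the posterior means of the $j$-th sign along the two trajectories. By (5), for $j\ge1$,
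$$\mathbb E\,a_j(\hat z_j-z_j)=3^j\int_0^1\Big[\mathbb E(1-a_j\hat b_j)-\mathbb E(1-a_jb_j)\Big]d\lambda. \tag{12}$$

*The source trajectory.* Put $\sigma=1/\lambda=\sqrt t$. The velocity $dx_t/d\sigma$ is the posterior mean of the noise, so each of its coordinates has $L^2$ norm at most $1$. Hence coordinate $0$ of $x_t$ is within $\sigma$ of $X_0$ in $L^2$. The same holds for coordinate $0$ of $X+\sigma G$.

Two values of $X_0$ with different $j$-th signs are at least $\beta3^j$ apart. Decode $a_j$ by rounding coordinate $0$ to the nearest possible value of $X_0$. By Chebyshev's inequality, this decoder errs with probability at most $4/(\beta3^j\lambda)^2$, both on $x_t$ and on $X+\sigma G$.

The first error probability bounds the $L^1$ distance from the decoded sign to $a_j$. Since $x_t\sim\mu_t$, the second bounds its $L^1$ distance to $b_j$, by Jensen's inequality. Each distance is at most twice the corresponding probability. Therefore
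$$\mathbb E(1-a_jb_j)\le\min\big(2,\,16/(\beta3^j\lambda)^2\big).$$
This term subtracts at most $8\sqrt2/\beta=\sqrt2\cdot2^{-9}$ in (12).

*The detector's trajectory.* Under $\nu$, revealing all other signs leaves the scalar observation $ga_j+G_1$, where $g=\sqrt2\,3^j\lambda$. So the posterior mean of $a_j$ has second moment at most
$$\mathbb E\tanh^2\big(g(ga_j+G_1)\big)\le\min(1,g^2+g^4)\le2g^2 .$$
The flow preserves the bound $\beta$ on the density ratio, so $\mathbb E\,\hat b_j^2\le2\beta g^2$. Hence
$$\mathbb E(1-a_j\hat b_j)\ge(1-2^7\,3^j\lambda)_+ .$$
This term contributes at least $2^{-8}$ to (12).

Thus (12) is at least $(2-\sqrt2)2^{-9}\ge2^{-10}$. It follows that $\mathbb E(\hat z_j-z_j)^2\ge2^{-20}$. Since $(Tz)_j=z_j$ for $j\ge1$, summing over $j$ proves the claim. ∎

### C.3 Proof of Theorem 3.5

Let $\pi$ be a compactly supported law with a bounded density, and let $x\sim\pi_\varepsilon$. Let $z$ be the seed that the source flow of Sec. B.2 assigns to $x$. Write $K_\varepsilon=\mathrm{KL}(\pi_\varepsilon\|\mu_{t_0})$.

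By the chain rule, the value of $\kappa$ for this source is at most $K_\varepsilon+\mathbb E_{\pi_\varepsilon}i$. Apply Proposition B.1 twice: once with detector $\nu$ and the attack, and once with detector $\mu$ and no attack. This gives
$$\mathbb E|f_\nu^{-1}(Tx+\delta)-Tz|^2\le A(K_\varepsilon+\mathbb E_{\pi_\varepsilon}i)+Bd,\qquad \mathbb E|f_\mu^{-1}(x)-z|^2\le AK_\varepsilon .$$
Since $\|T\|\le1$,
$$\mathbb E_{\pi_\varepsilon}\mathrm{err}^2\le4AK_\varepsilon+2A\,\mathbb E_{\pi_\varepsilon}i+2Bd .$$

The functions $\mathrm{err}^2$, $i$ and $\log\mu_{t_0}$ are continuous with at most quadratic growth. Also $h(\pi_\varepsilon)\ge h(\pi)$. Letting $\varepsilon\to0$ therefore gives
$$\mathbb E_\pi\,g\le\mathrm{KL}(\pi\|\mu_{t_0}),\qquad\text{where }\ g=\frac{\mathrm{err}^2}{4A}-\frac i2-\frac{Bd}{2A}.$$
Take $\pi$ proportional to $e^g\mu_{t_0}$ on a ball $\mathcal B$. The inequality becomes $\log\int_{\mathcal B}e^g\mu_{t_0}\le0$. Letting the ball grow proves (3), and Markov's inequality gives the tail bound.

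For (4), write
$$\frac{\mathrm{err}^2}{6A}=\frac23\Big(\frac{\mathrm{err}^2}{4A}-\frac i2\Big)+\frac13\,i,$$
and apply Hölder's inequality together with (3). ∎

### C.4 Proof of Theorem 3.6

If $w=1$, then $i\le\log(1/p)$, and Theorem 3.5 applies. Assume $w>1$, and put
$$\Gamma_t=\mu_t^w\nu_t^{1-w},\qquad \ell_t=\log(\mu_t/\nu_t).$$
The guided equation is $\dot x_t=-\frac12\nabla\log\Gamma_t(x_t)$. In the coordinates (5), its field is smooth and bounded with bounded Jacobian. So $x_t$ has a smooth positive density $q_t$.

The continuity equation gives $\frac d{dt}\log q_t(x_t)=\frac12\operatorname{tr}\nabla^2\log\Gamma_t(x_t)$. The heat equations for $\mu_t$ and $\nu_t$ give
$$\frac d{dt}\log\Gamma_t(x_t)=\frac12\operatorname{tr}\nabla^2\log\Gamma_t(x_t)-\frac{w(w-1)}2|\nabla\ell_t(x_t)|^2 .$$
As $t\to\infty$, the densities $q_t,\mu_t,\nu_t$, written in the coordinates (5) and evaluated along the trajectory, all tend to the Gaussian density at $z$. So $q_t(x_t)/\Gamma_t(x_t)\to1$. Integrating,
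$$q_{t_0}(x)=\Gamma_{t_0}(x)\,e^{-\mathcal E},\qquad \mathcal E=\frac{w(w-1)}2\int_{t_0}^\infty|\nabla\ell_t(x_t)|^2dt .$$
Since $\mu_{t_0}\le\nu_{t_0}/p$, this yields $q_{t_0}\le p^{-w}\nu_{t_0}$ and
$$\mathbb E\,e^{\mathcal E}=\int\Gamma_{t_0}\le p^{-(w-1)} .$$
Hence $\mathcal E\le(w-1)\log(1/p)+\xi$ with probability at least $1-e^{-\xi}$.

Let $u_\lambda$ be the rescaled guided trajectory. It agrees with the detector's trajectory at $\lambda=1/\sigma_0$. Since $\mathsf D^\nu_\lambda$ is monotone,
$$|f_\nu^{-1}(x)-z|\le w\int_0^{1/\sigma_0}\big|\mathsf D^\mu_\lambda(u_\lambda)-\mathsf D^\nu_\lambda(u_\lambda)\big|\,d\lambda .$$
Put $\sigma_1=we^\Lambda\sigma_0\ge10wR$. The range $\lambda\le1/\sigma_1$ contributes at most $2wR/\sigma_1\le1$.

On the remaining range, use $D^\mu_t-D^\nu_t=t\nabla\ell_t$ and Cauchy–Schwarz. The contribution is
$$\frac w2\int_{\sigma_0^2}^{\sigma_1^2}\frac{|\nabla\ell_t(x_t)|}{\sqrt t}\,dt\le\sqrt{\frac{w\log(\sigma_1/\sigma_0)}{w-1}\,\mathcal E}.$$
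Substituting the bound on $\mathcal E$ completes the proof. ∎

### C.5 Proof of Theorem 3.7

(a) Condition on the image. Each of the $|\mathcal S|$ statistics is a centered Gaussian with variance at most $1$. A union bound gives the claim.

(b) Fix $a\in\mathcal S$. Apply (4) with source $\nu$ and detector $\nu^{\mathcal S}$. Since $\nu^{\mathcal S}\ge\nu^a/|\mathcal S|$, the relevant value of $J$ is at most $J_*+\log|\mathcal S|$. So, outside a set of $\nu_{t_0}$-measure at most $e^{-\xi'}$,
$$\big|f^{-1}_{\nu^{\mathcal S}}(Tx+\delta)-Tf_\nu^{-1}(x)\big|^2\le2A(J_*+\log|\mathcal S|)+2Bd_*+6A\xi' .$$
Take $\xi'=\xi+\log|\mathcal S|+w\log(1/p)$. By the density bound in Theorem 3.6, the guided image lies in one of the $|\mathcal S|$ exceptional sets with probability at most $e^{-\xi}$.

Outside a further event of probability at most $e^{-\xi}$, we have $|f_\nu^{-1}(x)-z|\le r_{\rm g}$. The triangle inequality and $\|T\|\le1$ give (b).

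(c) Put $\xi''=\xi+\log|\mathcal S|$. Apply the $\chi^2$ lower tail with $c_j=s_j^2\le1$. With probability at least $1-e^{-\xi}$, every attack satisfies
$$|Tz|^2\ge\|T\|_F^2-2\|T\|_F\sqrt{\xi''}\ge\tfrac12\|T\|_F^2-2\xi''\ge r^2+2\log(|\mathcal S|/\alpha).$$
On this event and the event in (b), $\hat z\ne0$ and
$$\langle Tz,\hat z\rangle\ge\tfrac12\big(|Tz|^2-r^2+|\hat z|^2\big)\ge|\hat z|\sqrt{|Tz|^2-r^2}.$$
So the detector accepts. ∎

### C.6 Proof of Corollary 3.8

Let $\hat z=f_{\nu'}^{-1}(f_\mu(z))$. Theorem 3.2 gives $\mathbb E|\hat z-z|^2\le A\kappa_1$.

The bijection $f_{\mu'}\circ f_{\nu'}^{-1}$ sends $\nu'_{t_0}$ to $\mu'_{t_0}$. Hence $\mathrm{KL}(\mathrm{law}(x')\|\mu'_{t_0})=\kappa_1$. Apply (4) with source $\mu'$, detector $\nu$ and no attack, so that $J=\kappa_2$. The Donsker–Varadhan inequality then gives
$$\mathbb E|f_\nu^{-1}(x')-\hat z|^2\le6A\kappa_1+2A\kappa_2 .$$
The total mean squared error is at most twice the sum of these two bounds. ∎

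### C.7 Proof of Corollary 4.1

Let $X$ be the clean field. For a finite set of sites $V$, let $\mathcal H(V)=I(X|_V;\,X|_V+\sigma_0G)$. This is the differential entropy of the noisy field on $V$ minus that of the noise. It is nonnegative, subadditive and translation invariant. It is also at most $c|V|$, where $c=\frac12\log(1+1/t_0)$.

For the crop to $Q$, we have $d=0$ and
$$\kappa=\mathcal H(Q)+\mathcal H([N]^2\setminus Q)-\mathcal H([N]^2).$$

Let $\eta=\inf_\ell\mathcal H([\ell]^2)/\ell^2$. Given $\varepsilon>0$, choose $\ell$ with $\mathcal H([\ell]^2)\le(\eta+\varepsilon)\ell^2$, and tile the plane by $\ell\times\ell$ squares. All but $O(\ell N)$ sites of the image lie in tiles contained in $Q$ or in $[N]^2\setminus Q$. Subadditivity and $\mathcal H([N]^2)\ge\eta N^2$ give
$$\kappa\le\varepsilon N^2+O(c\ell N).$$
Hence $\kappa=o(N^2)$, uniformly in $Q$.

Fix $\Theta$. By (6), $F(\Theta)=o(N^2)$. Both denoisers have norm at most $N$. By (5), the rest of the flow therefore changes the error by at most $2Ne^{-\Theta/2}/\sigma_0$. The upper limit of the normalized mean squared error is thus at most $4e^{-\Theta}/t_0$. Letting $\Theta\to\infty$ completes the proof. ∎
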